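# Near-Optimal Linear Rates for Learning Under Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider empirical risk minimization when the features of $N$ samples are divided among the agents of a network of diameter $D$, and each agent sends $J$ scalars per iteration. Ying, Yuan and Sayed gave a linearly convergent method for this problem. Their guarantee requires at least order $N+\kappa^2$ iterations to halve the error, where $\kappa$ is the condition number. Accelerated variance reduction lowers the count to $(N+\sqrt{N\kappa})/J+D\sqrt\kappa$. For any smooth convex loss with a ridge regularizer, we replace the last term by $D+D(\kappa^2/JD)^{1/5}$, at the price of a subpolynomial factor. General smooth regularizers add one term. We also prove a matching lower bound, on every graph, for a class of methods that contains the earlier ones and ours.

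**Keywords:** distributed features, pipelining, variance reduction, Gram matrix, sample reuse, lower bound.

## I. Introduction and Problem Formulation

When different agents record different features of a dataset, no agent can evaluate a prediction alone. The training time then depends on how many numbers a link carries at once and on how far they must travel. This paper studies how these two constraints combine.

Agent $k\in\{1,\dots,K\}$ holds a block $h_{n,k}$ of each feature vector $h_n\in\mathbb R^M$ and the matching block $w_k$ of the model. The labels $\gamma_n$ are shared. The agents seek the minimizer $w^\star$ of

$$R(w)=\frac1N\sum_{n=1}^N Q\Big(\sum_{k=1}^K h_{n,k}^{\sf T}w_k;\gamma_n\Big)+r(w),\qquad r(w)=\sum_{k=1}^K r(w_k).\tag{1}$$

Each loss is convex and $L$-smooth in $w$, the regularizer is convex and $\eta$-smooth, and $R$ is $\nu$-strongly convex. In one *iteration*, every agent sends one vector of at most $J$ real numbers to its neighbors. We take $N,K\ge2$ and write

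$$\bar L=L+\eta,\qquad \kappa=\frac{\bar L}{\nu},\qquad \kappa_r=\frac\eta\nu,\qquad \xi=\frac{\kappa}{\sqrt{JD}}.$$

For a ridge regularizer one can take $\kappa_r\le1$.

The main theorem of [1] states that the PVRD² algorithm with pipeline depth $J$ has mean-square error at most $C\rho^i$ after $i$ iterations, where

$$\rho=\max\Big\{1-\frac{1-\lambda^J}{2N},\ 1-\frac{\mu\nu}5\Big\}.\tag{2}$$

Here $\lambda$ is the second largest eigenvalue magnitude of the combination matrix and $\mu$ is a sufficiently small step-size. Among other restrictions, the proof requires $\mu\le\nu/(8L^2)$ and $\mu\le\nu/(48\eta^2)$. Hence $1/(1-\rho)\ge\max\{2N,10\kappa^2\}$ for every $J$. We ask how small $1/(1-\rho)$ can be made under the same assumptions and with the same message length.

### A. Related Works

Later decentralized methods for (1) include COLA [2], primal-dual schemes [3], [4], and an optimal first-order method for coupled constraints [5]. They exchange vectors of length $N$ at every step. A stronger baseline for short messages is mini-batch Katyusha [6] run over a spanning tree, which we describe in Section II. Tree aggregation under bandwidth limits is studied for stochastic optimization in [7].

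The closest work is the sample-reuse framework of Jin, Karmarkar, Sidford and Wang [8]; see also [9]. It minimizes a finite sum using $\tilde O(\sqrt{\kappa/m})$ full gradients and $\tilde O(m)$ individually accessed samples. That paper does not treat networks. If it is combined with an exchange of the Gram matrix of those samples, it needs

$$\tilde O\Big(\frac{m^2}J+\Big(D+\frac NJ\Big)\sqrt{\frac\kappa m}\Big)\tag{3}$$

iterations for a ridge regularizer and $m\le\kappa$. This already gives our exponent when $JD\ge N$. For shorter messages the full gradients dominate, and removing their cost is the main task of this paper.

Subsampled preconditioners appear in [10], [11], and sampled Gram matrices are used to reduce latency in [12]. Those analyses concern quadratic or self-concordant objectives. We assume nothing about how the curvature of the loss varies.

Chen, Luo and Zhang [13] prove lower bounds for span-based methods with partitioned features. Their class does not cover the Gram-matrix steps used here.

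### B. Novelty and Contributions

Define

$$\mathcal T^\star=\frac{N+\sqrt{N\kappa}}J+D+\min\Big\{D\xi^{2/5},\ \frac{N^2}J\Big\}.\tag{4}$$

We prove three results.

1. Algorithm 1 replaces the baseline term $D\sqrt\kappa$ by $D(1+\sqrt{\kappa_r}+\xi^{1/2})$, with absolute constants (Theorem 1).
2. Algorithm 2 attains $\mathcal T^\star+D\sqrt{\kappa_r}$ up to a factor $(MN\kappa)^{o(1)}$ (Theorem 2). This is the main result.
3. On every graph, each *indexed* method (Section V-B) needs $\Omega(\mathcal T^\star)$ iterations when $2\le\kappa\le N^3$ (Theorem 3).

Several tools are borrowed:

- the gradient estimator of [14], with the momentum of [6];
- the gradient-corrected subproblem of DANE [15];
- replace-one stability [16], which [17] applies to proximal steps;
- the accelerated proximal point method [18], [19];
- reuse of randomness after perturbation [8], implemented with the shifted rounding of Saks and Zhou [20];
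- Nesterov's chain [21], split between two distant agents as in [22].

The new elements are a recursion over lists whose sizes fall doubly exponentially, the logarithm-free analysis of Algorithm 1, and a lower-bound argument that allows Gram entries to be transmitted.

*Notation.* Let $f_n(w)=Q(h_n^{\sf T}w;\gamma_n)$. A *list* $S$ is a sequence of sample indices, possibly with repetitions, and $f_S$ is the average of the corresponding $f_n$. We set

$$B_S(u,v)=f_S(u)-f_S(v)-\nabla f_S(v)^{\sf T}(u-v).$$

The subscript is omitted for the full list $(1,\dots,N)$. The letter $c$ denotes positive absolute constants, and $\bar L/\eta=\infty$ when $\eta=0$.

## II. Preliminary Solution

### A. Network Model and Pipelined Exchanges

As in [1], the agents share a random seed. They also fix a breadth-first spanning tree, whose root we call the *hub*.

Suppose each agent holds a vector of length $p$. The agents cut these vectors into packets of length $J$ and add the packets on their way up the tree. The sum reaches the hub within $\lceil p/J\rceil+D$ iterations, and a reply of the same length returns as quickly. We call this an *exchange of length $p$*. It costs $O(D+p/J)$ iterations.

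### B. Baseline Solution

To compute $\nabla f_S(w)$, the hub collects the scores $h_n^{\sf T}w$ for the distinct $n\in S$ and returns the derivatives of the loss. Each agent then forms its own block of the gradient.

With a suitable batch size, Katyusha needs $O(\sqrt\kappa)$ consecutive batches and $O(N+\sqrt{N\kappa})$ sample gradients per halving of the error. In iterations, its cost is

$$O\Big(\frac{N+\sqrt{N\kappa}}J+D\sqrt\kappa\Big).\tag{5}$$

### C. Limitations

The second term of (5) does not decrease with $J$. A larger batch reduces the gradient noise, but the step length remains limited by the curvature of the loss. We will use the spare capacity of the links to transmit curvature information.

## III. Correcting the Step With Sampled Curvature

### A. Proximal Steps From a Gram Matrix

Since $h_n^{\sf T}h_{n'}=\sum_k h_{n,k}^{\sf T}h_{n',k}$, the hub can collect the Gram matrix of a list of size $m$ in an exchange of length $\min\{m,N\}^2$. Consider

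$$u=\arg\min_w\ f_S(w)+\frac\sigma2\|w-v\|^2.\tag{6}$$

Its optimality condition is $u=v-\frac1{\sigma m}\sum_{n\in S}a_nh_n$, where

$$a_n=\nabla_zQ\Big(h_n^{\sf T}v-\frac1{\sigma m}\sum_{n'\in S}h_n^{\sf T}h_{n'}a_{n'};\ \gamma_n\Big).\tag{7}$$

System (7) has a unique solution because (6) does. Once the hub has the Gram matrix, it only needs to collect the scores of $v$, solve (7), and return the $a_n$. Thus (6) costs one exchange of length $\min\{m,N\}$. We assume that the hub solves (7) exactly.

### B. Variance-Reduced Algorithm

The first algorithm estimates the gradient from a large batch and the curvature from a small one. Step (8) below is an instance of (6).

---

**Algorithm 1 (one stage, started at $x_0$)**

**Parameters:** $m=\lfloor\min\{\sqrt{JD},\bar L/\eta\}\rfloor$, $\ \sigma=16\bar L/m$, $\ P=\lceil\sqrt{N/m}\rceil$, $\ \theta=1/(4P)$, $\ \tau=\min\{1/8,\sqrt{\nu/\sigma}\}$, $\ T=\lceil5/\tau\rceil$.

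**Initialization:** set $z_0=\tilde x=x_0$ and compute $\nabla f(\tilde x)$.

**Repeat for $t=0,\dots,T-1$:**

1. If $t$ is a positive multiple of $P$, reset $\tilde x$ to the average of $x_{t-P+1},\dots,x_t$ and compute $\nabla f(\tilde x)$.
2. Draw lists $S$ and $S_g$ of $m$ and $mP$ independent uniform indices.
3. Set

$$y=(1-\tau-\theta)x_t+\theta\tilde x+\tau z_t,\qquad g=\nabla f_{S_g}(x_t)-\nabla f_{S_g}(\tilde x)+\nabla f(\tilde x),$$

$$x_{t+1}=\arg\min_u\ (g+\nabla r(y))^{\sf T}u+B_S(u,x_t)+\frac\sigma2\|u-y\|^2,\tag{8}$$

$$z_{t+1}=z_t+(x_{t+1}-y)/\tau.$$

**Return** the average of $x_1,\dots,x_T$.

---

## IV. Acceleration With Reused Samples

Algorithm 1 pays for a new Gram matrix at every step. Reusing one would permit a larger $m$, but the iterates would then depend on the sampled list. That dependence can be removed by solving each proximal subproblem accurately and rounding its solution at random. An accurate solution, however, requires passes over all samples of the subproblem. This is the source of the term $N/J$ in (3).

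We therefore reduce the sample size gradually. A list of size $m_j$ is approximated by sublists of size $m_{j+1}\approx m_j^2/N$. It is then traversed about $\sqrt{\kappa/m_{j+1}}$ times, which costs about $\sqrt{N\kappa}$ scalars at every depth. Only $O(\log\log N)$ depths are needed.

Let $m^\star=(J^2D^2\kappa)^{1/5}$, so that

$$(m^\star)^2/J=D\sqrt{\kappa/m^\star}=D\xi^{2/5}.\tag{9}$$

Take $m=\lfloor\min\{m^\star,\bar L/\eta\}\rfloor$ if $m^\star\le N$, and $m=\lfloor\min\{\kappa,\bar L/\eta\}\rfloor$ otherwise. Set

$$\ell=\lceil\log_2\log_2(2N)\rceil,\qquad \beta=50\ell\bar L,\qquad \chi=\beta/\nu,\qquad q=\lceil3\ln(M\chi^{11})\rceil,$$

$$m_j=\max\{m,\lceil2N\,2^{-2^j}\rceil\},\qquad \sigma_0=\nu,\qquad \sigma_j=\nu+48\bar L/m_j\quad(j\ge1).$$

Note that $m_\ell=m$.

A stage begins by drawing a hierarchy of lists. The list at depth $0$ is the full list. Each list at depth $j<\ell$ has $q$ children, and each child consists of $m_{j+1}$ independent uniform draws from its parent. Each list also carries independent shifts $\vartheta_0,\vartheta_1,\dots$, uniform on $[0,1)$. All of these stay fixed during the stage. The hub collects the Gram matrices of the lists at depth $\ell$ once.

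An *objective on a list $S$ of depth $j$* is a function

$$F(w)=f_S(w)+r(w)+\frac{\sigma_1+\dots+\sigma_j}2\|w\|^2+\text{an affine function}.$$

Its linear coefficient is stored blockwise. For a width $\Delta>0$, define the entrywise rounding

$$\operatorname{rd}_\vartheta(a)=\operatorname{sign}(a)\,\Delta\,\lfloor|a|/\Delta+\vartheta\rfloor.$$

For $\Delta=0$, let it be the identity. A stage started at $x_0$ returns $\mathrm{Solve}(R,x_0)$.

---

**Algorithm 2: $\mathrm{Solve}(F,x_0)$, for an objective $F$ on a list $S$ of depth $j$**

**If $j=\ell$:** starting from $u=x_0$, repeat $\lceil\ln\chi\rceil$ times

$$u\leftarrow\arg\min_w\ F(w)-r(w)+\nabla r(u)^{\sf T}w,\tag{10}$$

and return $u$.

**If $j<\ell$:** set $z_0=x_0$ and

$$\tau=\tfrac12\sqrt{\sigma_j/\sigma_{j+1}},\qquad T_j=\lceil6\ln\chi/\tau\rceil,\qquad \Delta=\frac{\|\nabla F(x_0)\|}{\beta\chi^3\sqrt M}.$$

**Repeat for $t=0,\dots,T_j-1$:**

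1. Set $y_t=x_t+\tau(1-\tau)(z_t-x_t)$ and $G=F+\frac{\sigma_{j+1}}2\|\cdot-y_t\|^2$.
2. Start from $u=y_t$. For each child $S'$ of $S$ in turn, set
$$u\leftarrow\mathrm{Solve}\big(G-B_S(\cdot,u)+B_{S'}(\cdot,u),\ u\big).$$
3. Set $x_{t+1}=\operatorname{rd}_{\vartheta_t}(u)$ and $z_{t+1}=x_t+(x_{t+1}-x_t)/\tau$.

**Return** $x_{T_j}$ if $\|\nabla F(x_{T_j})\|\le\|\nabla F(x_0)\|$, and $x_0$ otherwise.

---

The function passed in step 2 is an objective on $S'$, and (10) is an instance of (6).

## V. Algorithm Analysis

### A. Convergence Analysis

Both assumptions below follow from those of [1].

**Assumption 1 (Risk).** Each $f_n$ is convex with an $L$-Lipschitz gradient. The separable regularizer $r$ is convex with an $\eta$-Lipschitz gradient. The risk $R$ is $\nu$-strongly convex.

**Assumption 2 (Topology).** The graph is undirected and connected, with diameter $D$.

Each algorithm starts at zero and runs independent stages, with the output of one stage starting the next. Let $\boldsymbol w_i$ be the most recent output at iteration $i$, and zero before the first stage ends.

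**Theorem 1 (Convergence of Algorithm 1).** *Under Assumptions 1 and 2, $\mathbb E\|\boldsymbol w_i-w^\star\|^2\le2\kappa\rho^i\|w^\star\|^2$ for all $i$, where*

$$\rho=1-c\Big(\frac{N+\sqrt{N\kappa}}J+D\big(1+\sqrt{\kappa_r}+\xi^{1/2}\big)\Big)^{-1}.$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Convergence of Algorithm 2).** *Under Assumptions 1 and 2, $\mathbb E\|\boldsymbol w_i-w^\star\|^2\le2\rho^i\|w^\star\|^2$ for all $i$, where*

$$\rho=1-\frac{c}{\Lambda\,(\mathcal T^\star+D\sqrt{\kappa_r})},\qquad \Lambda=q^{2\ell+1}=\exp\big(O((\log\log(MN\kappa))^2)\big).$$

*Proof.* See Appendix B. ∎

Up to a constant, Theorem 1 is never worse than (5). For a ridge regularizer it divides the term $D\sqrt\kappa$ by $(JD)^{1/4}$, until that term reaches $D$. Neither theorem involves a spectral gap or an unspecified step-size.

**Remark.** These are new algorithms, not a new analysis of PVRD². They use a spanning tree, and the hub solves (7), whereas PVRD² needs neither. Each agent performs on average $O(J)$ inner products and vector updates per iteration. At $J=1$ this is the same order as in [1].

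### B. Lower Bound

A *ridge problem* has $Q(z;\gamma)=\frac12(z-\gamma)^2$, $r(w)=\frac\nu2\|w\|^2$ and $\|h_n\|^2\le L$, so that $\kappa=1+L/\nu$. *Flipping sample $n$* negates $h_n$ and $\gamma_n$. *Flipping a feature* negates one coordinate of every $h_n$.

The messages and output of an agent may be arbitrary functions of its data, the labels, the seed and the messages it has received. The graph, the dimensions, $L$ and $\nu$ are known to all agents.

**Definition.** A method is *indexed* if, for each value of the seed, every transmitted scalar has a *tag*. A tag is a set of at most two sample indices that does not depend on the data. On ridge problems we require that:

1. flipping sample $n$ negates the scalars whose tag contains $n$, and changes no other scalar and no output;
2. flipping a feature changes no scalar, and negates only the corresponding entry of the output.

Scores, loss derivatives and the coefficients $a_n$ have tag $\{n\}$. Off-diagonal Gram entries have tag $\{n,n'\}$, and squared norms have the empty tag. Partial sums and gossip averages of such quantities keep their tags. Hence PVRD², the baseline (5), full-gradient and conjugate-gradient methods started at zero, and Algorithm 1 are indexed. So is Algorithm 2, because its rounding is an odd function. The definition restricts neither computation nor precision.

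**Theorem 3 (Lower bound).** *Fix any connected graph, $N\ge16$ and $2\le\kappa\le N^3$. Suppose that after $I$ iterations an indexed method achieves*

$$\mathbb E\|\boldsymbol w_I-w^\star\|^2\le(8N)^{-3}\|w^\star\|^2$$

*on all ridge problems with these parameters and $M\le N+K$. Then $I\ge c\,\mathcal T^\star$. If no tag has two indices, then also $I\ge cD\kappa^{1/3}$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Suppose in addition that $\kappa_r=O(1)$ and that $M$ and $K$ are polynomial in $N$. For every loss satisfying Assumption 1, Algorithm 2 reaches the accuracy above in $N^{o(1)}\mathcal T^\star$ iterations. In the worst case this is optimal among indexed methods, up to the factor $N^{o(1)}$.*

Theorem 3 does not cover methods that choose indices from the data or mix many samples by a random sketch. We also do not show that the term $D\sqrt{\kappa_r}$ is necessary.

## VI. Illustration

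The table evaluates the bounds for a ridge regularizer with $\kappa=N$, $J=N^{3/4}$, bounded $D$, and $M$ polynomial in $N$. It lists the iterations needed for inverse-polynomial accuracy and omits logarithms.

| Method | Iterations |
|---|---|
| PVRD², guarantee (2) | at least $N^2$ |
| Katyusha on a tree, (5) | $N^{1/2}$ |
| Sample reuse with the best $m$, (3) | $N^{9/20}$ |
| Any indexed method without two-index tags | at least $N^{1/3}$ |
| Algorithm 1 | $N^{5/16}$ |
| Algorithm 2 | $N^{1/4+o(1)}$ |
| Any indexed method | at least $N^{1/4}$ |

These comparisons are asymptotic, and we report no experiments. The factor $\Lambda$ is large at practical sizes, where Algorithm 1 is the more realistic method.

## Appendix A: Proof of Theorem 1

### A. Supporting Lemma

Let $V_S(u,v)$ be the average of $\|\nabla f_n(u)-\nabla f_n(v)\|^2$ over $n\in S$. It is symmetric in $u$ and $v$. The standard inequality for smooth convex functions [21, Theorem 2.1.5] gives the first bound below, and the second follows from it:

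$$V_S(u,v)\le2LB_S(u,v),\qquad V_S(u,v)\le2V_S(u,p)+2V_S(v,p)\le4L\big(B_S(u,p)+B_S(v,p)\big).\tag{11}$$

By symmetry of $V_S$, the two arguments of any $B_S$ in (11) may be swapped.

**Lemma 1.** *Let $S$ consist of $m$ independent uniform draws from a list $S_0$. Fix a point $x$ and a differentiable $\sigma$-strongly convex function $\psi$, with $\sigma m\ge2L$. If $u$ minimizes $B_S(\cdot,x)+\psi$, then*

$$\mathbb E\big[B_{S_0}(u,x)-B_S(u,x)\big]\le\frac3{\sigma m}\,\mathbb EV_S(u,x).$$

*Proof.* Write $S=(n_1,\dots,n_m)$ and $\phi_n=B_{(n)}(\cdot,x)$. Let $u'$ be the minimizer obtained when $n_1$ is replaced by an independent draw $n'$. Put $a=\|\nabla\phi_{n_1}(u)\|$ and $a'=\|\nabla\phi_{n'}(u')\|$. By exchangeability, both have second moment $v=\mathbb EV_S(u,x)$.

The function $\psi+\frac1m\sum_{j\ge2}\phi_{n_j}$ is $\sigma$-strongly convex. Its gradient has norm $a/m$ at $u$ and norm $a'/m$ at $u'$. Therefore $\|u-u'\|\le(a+a')/(\sigma m)$.

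Since $n_1$ is independent of $u'$, the quantity to be bounded equals

$$\mathbb E[\phi_{n_1}(u')-\phi_{n_1}(u)]\le\mathbb E\Big[a\|u-u'\|+\frac L2\|u-u'\|^2\Big]\le\frac{2v}{\sigma m}+\frac{2Lv}{(\sigma m)^2}\le\frac{3v}{\sigma m}.\qquad∎$$

### B. Error Recursion

Fix a step and condition on the past. Write $x,z$ for the current iterates and $x^+,z^+$ for the next ones. The model

$$\hat f(u)=f(x)+g^{\sf T}(u-x)+B_S(u,x)$$

has mean $f(u)$ at each fixed $u$. By (8), $\nabla\hat f(x^+)+\nabla r(y)=\sigma(y-x^+)$. Since $\eta\le\sigma$, we also have

$$\hat f(u)=\hat f(x^+)+\nabla\hat f(x^+)^{\sf T}(u-x^+)+B_S(u,x^+),$$

$$r(u)\ge r(x^+)+\nabla r(y)^{\sf T}(u-x^+)-\frac\sigma2\|x^+-y\|^2.$$

Put $\Gamma=\mathbb E[f(x^+)-\hat f(x^+)]$. Adding the two relations and taking expectations gives, for fixed $u$,

$$R(u)+\Gamma\ge\mathbb E\Big[R(x^+)+\sigma(y-x^+)^{\sf T}(u-x^+)-\frac\sigma2\|x^+-y\|^2+B_S(u,x^+)\Big].\tag{12}$$

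With $\zeta=g-\nabla f(x)$, we can write

$$\Gamma=\mathbb E[B(x^+,x)-B_S(x^+,x)]-\mathbb E\,\zeta^{\sf T}(x^+-x).$$

Apply Lemma 1 conditionally on $S_g$, and then (11). This bounds the first term by $\frac38\mathbb EB_S(x,x^+)$.

For the second term, let $x^\circ$ solve (8) with $\nabla f(x)$ in place of $g$. It is independent of the centered vector $\zeta$, and strong convexity gives $\|x^+-x^\circ\|\le\|\zeta\|/\sigma$. The second term is therefore at most

$$\frac{\mathbb E\|\zeta\|^2}\sigma\le\frac{V(x,\tilde x)}{\sigma mP}=\frac{\mathbb EV_S(x,\tilde x)}{\sigma mP}\le\theta\,\mathbb E\big[B_S(x,x^+)+B_S(\tilde x,x^+)\big].$$

Because $\frac38+\theta\le1-\tau-\theta$, we conclude that

$$\Gamma\le\mathbb E\big[(1-\tau-\theta)B_S(x,x^+)+\theta B_S(\tilde x,x^+)\big].\tag{13}$$

Now average (12) over $u=x,\tilde x,w^\star$ with weights $1-\tau-\theta,\ \theta,\ \tau$. By (13), the $B_S$ terms absorb $\Gamma$. The weighted mean $\bar u$ of the three points satisfies $y-\bar u=\tau(z-w^\star)$ and $x^+-\bar u=\tau(z^+-w^\star)$. Moreover,

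$$2(y-x^+)^{\sf T}(\bar u-x^+)-\|x^+-y\|^2=\|x^+-\bar u\|^2-\|y-\bar u\|^2.$$

Writing $\mathcal E=R-R(w^\star)$, we obtain

$$\mathbb E\Big[\mathcal E(x^+)+\frac{\sigma\tau^2}2\|z^+-w^\star\|^2\Big]\le(1-\tau-\theta)\mathcal E(x)+\theta\mathcal E(\tilde x)+\frac{\sigma\tau^2}2\|z-w^\star\|^2.\tag{14}$$

### C. Linear Convergence

Each snapshot $\tilde x$ is used for at most $P$ steps. By convexity, the terms $\mathcal E(\tilde x)$ over a stage sum to at most $P\mathcal E(x_0)+\sum_{t=1}^T\mathcal E(x_t)$. Also, $\frac{\sigma\tau^2}2\|x_0-w^\star\|^2\le\mathcal E(x_0)$. Summing (14) gives

$$\tau\sum_{t=1}^T\mathbb E\,\mathcal E(x_t)\le(2+\theta P)\,\mathcal E(x_0)=\tfrac94\mathcal E(x_0).$$

Since $\tau T\ge5$, a stage at least halves the expected excess risk.

Each step uses $O(1)$ exchanges of length at most $mP+m^2$, and there are $\lceil T/P\rceil$ full gradients. We have $m^2\le JD$, $mP\le\sqrt{Nm}+m$ and $N/P\le\sqrt{Nm}$. Also $\sqrt{Nm}\le N+JD$ and $T=O(1+\sqrt{\kappa/m})$. The length of a stage is thus

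$$I_0=O\Big(\frac NJ+T\Big(D+\frac{\sqrt{Nm}}J\Big)\Big)=O\Big(\frac{N+\sqrt{N\kappa}}J+D+D\sqrt{\frac\kappa m}\Big),$$

where $\kappa/m\le2\max\{\xi,\kappa_r\}$. Finally, $\frac\nu2\|w-w^\star\|^2\le\mathcal E(w)\le\frac{\bar L}2\|w-w^\star\|^2$, so

$$\mathbb E\|\boldsymbol w_i-w^\star\|^2\le\kappa\,2^{-\lfloor i/I_0\rfloor}\|w^\star\|^2\le2\kappa\Big(1-\frac1{2I_0}\Big)^i\|w^\star\|^2.\qquad∎$$

## Appendix B: Proof of Theorem 2

### A. Supporting Lemmas

We have $\nu=\sigma_0\le\dots\le\sigma_\ell\le49\bar L$ and $\chi\ge50$. An objective of depth $j$ is $\sigma_j$-strongly convex. All objectives, and all functions $G$ in Algorithm 2, are $\beta$-smooth.

For any of these functions, $\sqrt{F-\min F}$ is $\sqrt{\beta/2}$-Lipschitz. This follows from $\|\nabla F\|^2\le2\beta(F-\min F)$.

**Lemma 2.** *Let $G=f_S+\psi$, where $\psi$ is differentiable and $\sigma$-strongly convex. Let $S'$ consist of $m'\ge48L/\sigma$ independent uniform draws from $S$. Fix $u$, and let $u'$ minimize $\hat G=G-B_S(\cdot,u)+B_{S'}(\cdot,u)$. Then*

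$$\mathbb EG(u')-\min G\le\tfrac14\big(G(u)-\min G\big).$$

*Proof.* Let $p$ minimize $G$. Since $\hat G-f_{S'}$ is convex and $\nabla\hat G(u')=0$,

$$G(p)=\mathbb E\hat G(p)\ge\mathbb E[\hat G(u')+B_{S'}(p,u')].$$

Lemma 1 and (11) give

$$\mathbb E[G(u')-\hat G(u')]\le\frac{\mathbb EV_{S'}(u',u)}{16L}\le\tfrac14\mathbb EB_{S'}(p,u')+\tfrac14B_S(u,p).$$

Combine the two inequalities and use $B_S(u,p)\le G(u)-G(p)$. ∎

**Lemma 3.** *For fixed $u,v\in\mathbb R^M$ and $\Delta>0$,*

$$\|\operatorname{rd}_\vartheta(u)-u\|\le\sqrt M\Delta,\qquad \mathbb P\big(\operatorname{rd}_\vartheta(u)\ne\operatorname{rd}_\vartheta(v)\big)\le\sqrt M\,\|u-v\|/\Delta.$$

*Proof.* Each entry moves by at most $\Delta$. On scalars, the rounding is nondecreasing and unbiased, so $\mathbb E|\operatorname{rd}_\vartheta(a)-\operatorname{rd}_\vartheta(b)|=|a-b|$. Distinct rounded values differ by at least $\Delta$. Markov's inequality and a union bound over the entries finish the proof. ∎

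### B. Error Recursion

We prove the following statement by downward induction on the depth.

**Claim.** *Fix a list $S$ of depth $j$, an objective $F$ on it with minimizer $w_F$, and a point $x_0$. Put $d=\|x_0-w_F\|$. Then*

$$\mathbb E\|\mathrm{Solve}(F,x_0)-w_F\|^2\le d^2/\chi^2.\tag{15}$$

*The expectation is over the shifts of $S$ and all lists and shifts below $S$.*

At depth $\ell$, the map (10) fixes $w_F$. Its Lipschitz constant is at most $\eta/\sigma_\ell\le1/48$, because $m\le\bar L/\eta$. This proves (15).

Now let $j<\ell$. The final test in Algorithm 2 ensures, for every outcome, that

$$\|\mathrm{Solve}(F,x_0)-w_F\|\le\|\nabla F(x_0)\|/\nu\le\chi d.\tag{16}$$

We may therefore assume $d>0$. Then

$$d/\chi^4\le\sqrt M\Delta\le d/\chi^3.\tag{17}$$

*Step 1: the inner loop at a fixed center.* Fix $y$. Let $p(y)$ minimize $G=F+\frac{\sigma_{j+1}}2\|\cdot-y\|^2$, and let $\hat p(y)$ be the result of the inner loop. Put $\varepsilon=\sqrt{G-\min G}$.

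The point $u$ passed to a child depends only on the earlier children and their descendants. Condition on these. Let $u'$ be the exact minimizer of the child's objective, and let $\hat u$ be the point that the child returns. Then

$$\varepsilon(\hat u)\le\varepsilon(u')+\sqrt{\beta/2}\,\|\hat u-u'\|,\qquad \|u-u'\|\le\sqrt{2/\nu}\,\big(\varepsilon(u)+\varepsilon(u')\big).$$

Lemma 2 gives $\mathbb E\varepsilon(u')^2\le\varepsilon(u)^2/4$. The induction hypothesis, applied given the child's list, gives $\mathbb E\|\hat u-u'\|^2\le\chi^{-2}\mathbb E\|u-u'\|^2$. By Minkowski's inequality,

$$\big(\mathbb E\varepsilon(\hat u)^2\big)^{1/2}\le\Big(\frac12+\frac3{2\sqrt\chi}\Big)\varepsilon(u)\le\frac57\varepsilon(u)\le e^{-1/3}\varepsilon(u).$$

The inequalities $G(p(y))\le G(w_F)$ and $F(p(y))\ge F(w_F)$ imply $\|y-p(y)\|\le\|y-w_F\|$. After all $q$ children, we therefore have

$$\mathbb E\|\hat p(y)-p(y)\|\le\sqrt\chi\,e^{-q/3}\|y-w_F\|.\tag{18}$$

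*Step 2: a reference run.* Consider the outer loop with $p(y_t)$ in place of $\hat p(y_t)$, using the same shifts. From here on, $x_t,y_t,z_t$ denote its iterates. Define

$$\Psi(x,z)=F(x)-F(w_F)+\frac{\sigma_j}8\|z-w_F\|^2.$$

Write $p=p(y_t)$, $z'=x_t+(p-x_t)/\tau$ and $v=(1-\tau)x_t+\tau w_F$. Strong convexity of $G$ and of $F$ gives

$$F(p)+\frac{\sigma_{j+1}}2\|p-v\|^2\le F(v)+\frac{\sigma_{j+1}}2\|y_t-v\|^2,$$

$$F(v)\le(1-\tau)F(x_t)+\tau F(w_F)-\frac{\sigma_j}2\tau(1-\tau)\|x_t-w_F\|^2.$$

Here

$$p-v=\tau(z'-w_F),\qquad y_t-v=\tau\big[\tau(x_t-w_F)+(1-\tau)(z_t-w_F)\big].$$

Use convexity of the squared norm, together with $\sigma_{j+1}\tau^2=\sigma_j/4$ and $\tau\le\frac12$. The result is $\Psi(p,z')\le(1-\tau)\Psi(x_t,z_t)$.

As a function of $p$, the quantity $\sqrt{\Psi(p,z')}$ has Lipschitz constant at most $\sqrt{(\beta+\sigma_{j+1})/2}\le\sqrt\beta$. Writing $\Psi_t=\Psi(x_t,z_t)$ and using (17), we get

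$$\sqrt{\Psi_{t+1}}\le(1-\tau/2)\sqrt{\Psi_t}+\sqrt\beta\,d/\chi^3.$$

Since $\Psi_0\le\beta d^2$ and $2/\tau\le4\sqrt\chi$, it follows that $\sqrt{\Psi_t}\le\sqrt\beta\,d\,(e^{-\tau t/2}+4\chi^{-5/2})$. Consequently,

$$\|y_t-w_F\|\le\sqrt{8\Psi_t/\nu}\le3\sqrt\chi\,d,\qquad \|x_{T_j}-w_F\|\le\sqrt{2\Psi_{T_j}/\nu}\le6d/\chi^2.\tag{19}$$

In particular $\|\nabla F(x_{T_j})\|\le6\nu d/\chi\le\|\nabla F(x_0)\|$, so the reference run passes the final test.

*Step 3: coupling.* The reference point $y_t$ depends only on $\vartheta_0,\dots,\vartheta_{t-1}$. It is thus independent of everything below $S$, and (18) applies to it. The shift $\vartheta_t$ is independent of the pair $(p(y_t),\hat p(y_t))$. Lemma 3 and (17)–(19) yield

$$\mathbb P\big(\operatorname{rd}_{\vartheta_t}(\hat p(y_t))\ne\operatorname{rd}_{\vartheta_t}(p(y_t))\big)\le3M\chi^5e^{-q/3}\le3\chi^{-6}.$$

For $\chi\ge50$ we have $T_j\le12\sqrt\chi\ln\chi+1\le\chi^2/6$. With probability at least $1-\chi^{-4}/2$, therefore, none of these events occurs. In that case the actual run equals the reference run, by induction on $t$.

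Using (19) on this event and (16) on its complement,

$$\mathbb E\|\mathrm{Solve}(F,x_0)-w_F\|^2\le\frac{36d^2}{\chi^4}+\frac{d^2}{2\chi^2}\le\frac{d^2}{\chi^2}.$$

This proves the claim.

### C. Linear Convergence

Since $T_j\le q\sqrt{\sigma_{j+1}/\sigma_j}$, the number of calls at depth $j\ge1$ in one stage is at most

$$q^{2j}\sqrt{\sigma_j/\nu}=q^{2j}\sqrt{1+48\kappa/m_j}.$$

A list of depth $j$ has at most $N_j=\min\{m_j,N\}$ distinct indices. We claim that $N_j^2\le8Nm_{j+1}$. If $m_j=m$, then $N_j^2\le Nm$, which suffices. Otherwise $b=2N2^{-2^j}$ exceeds $1$, so $m_j\le2b$, while $m_{j+1}\ge b^2/(2N)$.

Preparing a call at depth $j+1$ takes two exchanges of length at most $N_j$. The two gradient norms in a call at depth $j$ cost the same order, and we charge them to its first recursive call. The total cost at depth $j<\ell$ is thus

$$O\Big(q^{2j+2}\sqrt{1+\frac\kappa{m_{j+1}}}\Big(D+\frac{N_j}J\Big)\Big)=O\Big(q^{2j+2}\Big(\frac{N+\sqrt{N\kappa}}J+D+D\sqrt{\frac\kappa m}\Big)\Big).$$

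A call at depth $\ell$ takes at most $q$ exchanges of length $N_\ell\le N_{\ell-1}$. The Gram matrices take one exchange of length $q^\ell N_\ell^2$. Summing over the depths, a stage lasts

$$O\Big(q^{2\ell+1}\Big(\frac{N+\sqrt{N\kappa}+\min\{m,N\}^2}J+D+D\sqrt{\frac\kappa m}\Big)\Big)$$

iterations.

If $m^\star\le N$, then $m\le m^\star$ and $\kappa/m\le2\max\{\kappa/m^\star,\kappa_r\}$. If $m^\star>N$, then $\kappa/m\le2\max\{1,\kappa_r\}$. In both cases (9) bounds the length of a stage by $O(\Lambda(\mathcal T^\star+D\sqrt{\kappa_r}))$.

By (15), each stage at least halves the mean-square error. The theorem follows as at the end of Appendix A. ∎

## Appendix C: Proof of Theorem 3

### A. The Instance

Choose agents $\mathsf A$ and $\mathsf B$ at distance $D$. Let $y\in[16,N]$ satisfy $\sqrt{\kappa/y}\le y$, and put

$$m=2\lfloor y/2\rfloor,\qquad t=\Big\lceil\tfrac18\sqrt{\kappa/y}\Big\rceil.$$

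Then $1\le t\le(m-1)/4$ and $t-1\le\frac18\sqrt{\kappa/m}$.

Split the samples into $m$ fixed groups, each with at least $s=\lfloor N/m\rfloor$ members. Assign the groups to the positions of the cycle $\mathbb Z_m$ by a uniformly random bijection.

The edge joining positions $j$ and $j+1$ is called *link $j$* and is identified with feature $j$. Agent $\mathsf A$ owns the even links and $\mathsf B$ owns the odd links. Every other agent has a single feature that is identically zero.

The first $s$ samples at position $j$ have feature vector $\sqrt{L/2}\,(e_j-e_{j-1})$. Their label is $1$ if $j=0$, and $0$ otherwise. All remaining samples and labels are zero.

Let $\alpha=2N\nu/(sL)$, so that $\alpha\le8m/\kappa$. The optimality conditions are

$$(2+\alpha)w(j)-w(j-1)-w(j+1)=\sqrt{2/L}\,\big(\mathbf 1_{j=0}-\mathbf 1_{j=m-1}\big).$$

Let $\omega\in(0,1)$ solve $\omega+1/\omega=2+\alpha$. Substitution shows that $w^\star(j)=C(\omega^j-\omega^{m-1-j})$ for $0\le j<m$, with some $C>0$.

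Every entry is at most $C(1-\omega^{m-1})$ in magnitude. For $j\le(m-1)/4$ we have $w^\star(j)\ge\frac12C\omega^j(1-\omega^{m-1})$. Also $\omega\ge1/(2+\alpha)\ge1/(5m)$ and $\omega\ge e^{-\sqrt\alpha}$. Hence, for $1\le j\le t$,

$$\frac{w^\star(j)^2}{\|w^\star\|^2}\ge\frac{\omega^{2t}}{4m}\ge\frac{e^{-1/\sqrt2}}{100m^3}>2(8N)^{-3}.\tag{20}$$

A method therefore misses the required accuracy on some instance if one such output entry is zero with probability at least $1/2$. We fix the seed, and with it the tags. All probabilities below refer to the random bijection.

### B. Supporting Lemmas

Call a tag *even on* a set $U$ of positions if an even number of its indices are located in $U$.

**Lemma 4.** *Suppose that $0\notin U$ and that no link of agent $k$ has exactly one end in $U$. Suppose also that every nonzero scalar received so far by $k$ has a tag that is even on $U$. Then the same holds for every nonzero scalar that $k$ sends next. If $k$ now produces its output, that output is zero on its links inside $U$.*

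*Proof.* Flip all samples located in $U$ and all features whose links have both ends in $U$. The labels, the data of $k$ and the scalars it has received are unchanged. So $k$ produces the same values as before. By the definition of an indexed method, the scalars whose tags are odd on $U$, and the stated output entries, are also negated. They must be zero. ∎

We track the nonzero scalars with a *merging process*. It maintains a partition of the cycle into arcs, starting from single positions, and it reads a sequence of pairs of groups. Whenever a pair lies in two distinct adjacent arcs, it merges those two arcs with the arc that follows them.

All arcs have odd length, so the links between arcs alternate between $\mathsf A$ and $\mathsf B$. The *cells* of an agent are the connected components formed by its own links together with all links inside arcs. A cell of $\mathsf A$ or $\mathsf B$ consists of two adjacent arcs. A cell of any other agent is a single arc. Cells only grow, and no link of an agent leaves one of its cells.

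**Lemma 5.** *Let $1\le p\le m/4$. On a fixed sequence of $H\le pm/100$ pairs, the process reaches $p$ merges with probability at most $1/8$.*

*Proof.* Fix $p$ places in the sequence. If the first $p$ merges occur at those places, then the process that reads only those $p$ pairs merges at every step.

In this shorter process, the history of $i<p$ merges specifies only the order of the groups within each arc. Given that history, the cyclic order of the $m-2i$ arcs is uniform. The next pair thus causes a merge with probability at most $2/(m-2i-1)\le4/m$. A union bound gives

$$\binom Hp\Big(\frac4m\Big)^p\le\Big(\frac{4e}{100}\Big)^p\le\frac18.\qquad∎$$

### C. Three Constraints on the Number of Iterations

Order the transmitted scalars by iteration, breaking ties in a fixed way.

**(a) $I\ge D$.** Otherwise the output of $\mathsf B$ is unchanged when the features of $\mathsf A$ are set to zero. The resulting dataset is invariant under flipping feature $1$ together with the samples at positions $1$ and $2$. Hence output entry $1$ is zero, which contradicts (20).

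**(b) $JI>mt/400$.** Suppose not, and condition on the group at position $0$. The cyclic order remains uniform. Feed the process the nonempty tags of the scalars sent by $\mathsf A$ and $\mathsf B$, pairing each single index with the group at position $0$.

There are at most $2JI$ pairs. By Lemma 5 with $p=\lceil t/2\rceil$, fewer than $p$ merges occur with probability at least $7/8$. Assume this event.

We claim that each nonzero scalar, once processed, has a tag that is even on every arc not containing $0$. Suppose this holds for all earlier scalars. By Lemma 4, the next nonzero scalar has a tag that is even on each cell of its sender not containing $0$. A two-index tag therefore lies in one cell, and a single index lies in the cell of $0$. If the sender is $\mathsf A$ or $\mathsf B$, the process merges the two arcs of that cell when necessary. For any other sender, the cell is already an arc. This proves the claim.

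Now take the final cell of the owner of link $t$ that contains this link. It has at most $2(p-1)+1\le t$ links, so it does not contain position $0$. By Lemma 4, output entry $t$ is zero, which contradicts (20).

**(c) If $t\ge4$, then $JI>m^2/20000$ or $I>Dt/4$. If no tag has two indices, then $I>Dt/4$.**

Suppose the conclusion fails. This time feed the process only the two-index tags sent by $\mathsf A$ and $\mathsf B$, and take $p=\lceil m/100\rceil$. With probability at least $7/8$ there are fewer than $p$ merges, and then at most $m/50$ links lie inside arcs. If no tag has two indices, this holds with certainty.

This process depends only on the cyclic order of the groups. Given that order, the location of position $0$ is uniform. Count the links among $-t,\dots,t-1$ that lie inside arcs, and set the count to zero if $p$ merges occur. Its mean is at most $t/25$, so it reaches $t/4$ with probability at most $4/25$.

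Thus, with probability greater than $1/2$, there are fewer than $p$ merges and both paths from position $0$ to position $t$ cross more than $3t/4$ arc boundaries. Assume this event.

Let $Z_d$ be the union of the final arcs that are at most $d$ arcs away from the arc of $0$. Call a scalar *confined to* a set $Y$ if one of the following holds:

- it is zero;
- its tag lies in $Y$;
- its tag is a pair that lies in one arc once the scalar has been processed.

We show that all scalars sent in the first $dD$ iterations are confined to $Z_d$. This is vacuous for $d=0$. Assume it for $d$. Let $Z^{\mathsf A}$ and $Z^{\mathsf B}$ be the unions of the final cells of $\mathsf A$ and of $\mathsf B$ that meet $Z_d$. Both are contained in $Z_{d+1}$.

For $1\le i\le D$, let $Y_{k,i}$ be $Z_d$, enlarged by $Z^{\mathsf A}$ if $\operatorname{dist}(k,\mathsf A)<i$ and by $Z^{\mathsf B}$ if $\operatorname{dist}(k,\mathsf B)<i$. Since $\operatorname{dist}(\mathsf A,\mathsf B)=D$, we have $Y_{\mathsf A,i}=Z^{\mathsf A}$ and $Y_{\mathsf B,i}=Z^{\mathsf B}$. So for every agent $k$, the set $Y_{k,i}$ contains $0$ and is a union of current cells of $k$.

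We prove by induction on $i$ that the scalars sent by $k$ at iteration $dD+i$ are confined to $Y_{k,i}$. Everything that $k$ received earlier is confined to this set, by the induction hypotheses and the triangle inequality for distances. By Lemma 4, a nonzero scalar that $k$ sends has a tag that is even on each of its cells outside $Y_{k,i}$. The tag therefore lies in $Y_{k,i}$, or it is a pair within one cell. In the second case it lies in one arc once processed. This completes both inductions.

Take $d=\lceil I/D\rceil$. Then $d+1\le t/4+2\le3t/4$, so position $t$ is outside $Z_{d+1}$. The owner's final cell containing link $t$ is therefore disjoint from $Z_d$. By Lemma 4, output entry $t$ is zero, which contradicts (20).

### D. Choice of Parameters

First take $y=N$, which is allowed because $\kappa\le N^3$. Constraints (a) and (b) give

$$I\ge D,\qquad I\ge c\,(N+\sqrt{N\kappa})/J.$$

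Next take $y=\min\{m^\star,N\}$. By (9), the remaining term of $\mathcal T^\star$ equals $y^2/J$, and $y^2/J\le D\sqrt{\kappa/y}$. There are three cases.

- If $\sqrt{\kappa/y}\le32$, the term is at most $32D$.
- If $\sqrt{\kappa/y}>y$, the term is at most $\sqrt{N\kappa}/J$.
- Otherwise $y>32$ and $t\ge4$, so (c) gives $I\ge c\min\{y^2/J,\ D\sqrt{\kappa/y}\}=c\,y^2/J$.

Hence $I\ge c\,\mathcal T^\star$.

Finally, suppose that no tag has two indices. If $\kappa^{1/3}\le32$, then (a) gives $I\ge D\kappa^{1/3}/32$. Otherwise (c) with $y=\kappa^{1/3}$ gives the same bound. ∎
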